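\documentclass[aps,prx,twocolumn,nofootinbib]{revtex4-2}

\usepackage{amsmath,amsthm,amssymb,bm,mathtools}
\usepackage{hyperref}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\Sep}{\mathsf{Sep}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\sk}{\mathsf k}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Local Lindbladians That Are Not Local Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Learning from local Pauli responses, followed by a physical projection,
returns a Lindbladian whose terms are local and whose Kossakowski matrix is
positive semidefinite as a whole. We ask whether such a generator can always
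be realized by local operations, and show that in two or more dimensions it
cannot. On the $L\times L$ lattice there is a nearest-neighbor dephasing
generator with bounded coefficients whose unit-time evolution has constant
diamond distance from every local circuit of depth at most $L/18$, even with
arbitrary product ancillas and shared randomness. Yet this evolution never
spreads an observable by more than one site. We determine the size of the
obstruction: on $N$ qubits, the worst-case error of the best realization with
light-cone radius $R$ is $\Theta(\min\{1,tN/R^2\})$ at time $t$. The missing
resource is long-range entanglement in the environment. If the ancillas may
start in an entangled state, the error is exponentially small in $R$ for every
such generator. Finally, representing a learned generator to coefficient
accuracy $\epsilon$ requires jump operators of range
$\Theta(\epsilon^{-1/2})$ in the worst case.
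\end{abstract}

\maketitle

\section{Introduction}

Locality is what makes many-body dynamics tractable. It lets one learn a
generator from few-qubit measurements, and it lets one reproduce the evolution
with a shallow circuit. For closed systems both facts rest on one hypothesis.
If the Pauli terms of a lattice Hamiltonian have bounded range, its
constant-time evolution is approximated by a local circuit of polylogarithmic
depth~\cite{HHKL}.

For open systems two hypotheses are in use. The simulation literature takes a
sum of local terms, each of which is a Lindbladian, so that all jump operators
are local~\cite{BarthelKliesch}. Polylogarithmic depth has recently been
achieved in that setting~\cite{TYM}; see also
Refs.~\cite{Mizuta,Kitchen,Shen}. The learning framework of Song, Zhang, Yuan,
and Wu~\cite{Song} starts instead from a dictionary of local Pauli--GKSL terms.
Its physical parameter set $\Theta_{\rm GKSL}$ is defined by one global
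condition, positivity of the Kossakowski matrix. A sparse positive matrix need
not be a sum of small positive blocks~\cite{AHMR}, so this class is larger.
That fact concerns one way of writing the generator. It leaves open whether
some other local mechanism, using memory, ancillas, or correlated random
control, produces nearly the same evolution.

We show that in general none does. We construct a nearest-neighbor generator
in $\Theta_{\rm GKSL}$ whose unit-time evolution needs a light cone comparable
to the size of the lattice. The proof uses a linear inequality that every
local realization obeys and that the evolution violates by a constant.

Two positive results complete the answer. Adding Pauli noise of strength
$\cO(R^{-2})$ always makes the jump operators local on scale $R$, which
matches the lower bound. Moreover, every generator in the class is realized to
inverse-polynomial error with a logarithmic light cone if its environment is
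entangled in advance. The class that Pauli responses learn therefore consists
of local couplings to a bath, but the bath cannot always be prepared locally.

\section{Problem and Construction Outline}

Place one qubit on each of the $N=L^D$ sites of a cubic lattice, and let
\begin{equation}
 \cL_\theta(\rho)=-i[H,\rho]
 +\sum_{A,B}K_{AB}\Bigl(A\rho B-\tfrac12\{BA,\rho\}\Bigr),
 \label{eq:gksl}
\end{equation}
where $A,B$ are nonidentity Pauli strings. We call $\cL_\theta$
\emph{coefficient-local} if every term has bounded range, its real coordinates
$\theta$ lie in $[-1,1]$, and $K\succeq0$.

A \emph{realization of radius $R$} attaches an ancilla to each site, applies a
unitary that spreads operators by distance at most $R$, and discards the
ancillas. We write $\Sep_R$ for mixtures of realizations with product
ancillas, and $\Ent_R$ for realizations with an arbitrary ancilla state. Every
depth-$R$ circuit of nearest-neighbor channels lies in $\Sep_R$. Precise
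definitions are in Appendix~\ref{app:defs}.

\begin{problem}[Local realization]
\label{problem}
Determine the largest diamond distance of $e^{t\cL_\theta}$ from $\Sep_R$, and
from $\Ent_R$, over all coefficient-local generators.
\end{problem}

The hard generator has only $Z_x$ as labels. Cut an annulus of width and
radius of order $R$ into three patches, so that no site is near all three.
Inside each patch we take $K$ to be a graph Laplacian. This noise does not act
on the repetition code spanned by $|0\cdots0\rangle$ and $|1\cdots1\rangle$,
so each patch holds a protected logical qubit. Along the three boundaries we
add entries of size $1/R$ that are not positive by themselves. A path of
length $R$ has conductance $1/R$, and this is just enough for the Laplacian to
restore positivity using the other boundaries.

Each boundary has about $R$ bonds, so the logical qubits are dephased at a
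rate independent of $R$. Their dominant jump operator is
\begin{equation}
 \bar Z_1+\zeta^{-1}\bar Z_2+\zeta^{-2}\bar Z_3,
 \qquad \zeta=e^{2\pi i/3}.
\end{equation}
A local ancilla cannot supply this noise, because it reaches at most two
patches. A shared random field reaches all three, but it cannot supply the
complex relative phases.

\section{Experimental Witness}

Let $\bar X_j$ be the product of Pauli $X$ over patch $j\in\{1,2,3\}$, let
$\bar X_0=I$, and put $|z^j\rangle=\bar X_j|0^N\rangle$. For a channel $\Phi$
define
\begin{align}
 \Gamma_{jl}&=\Tr\bigl[\bar X_l\bar X_j\,\Phi(|z^j\rangle\langle z^l|)\bigr],
 \label{eq:Gamma}\\
 \Sigma_{jl}(\Phi)&=\Gamma_{jl}-\Gamma_{j0}-\Gamma_{0l}+\Gamma_{00}.
 \label{eq:Sigma}
\end{align}
Each $\Gamma_{jl}$ is measured by preparing a GHZ-type superposition, applying
$\Phi$, and reading a parity. For a Hermitian $3\times3$ matrix $\Sigma$ set
\begin{equation}
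 p_k=\sum_{j,l=1}^3\zeta^{k(j-l)}\Sigma_{jl},\quad
 w(\Sigma)=p_1-5p_0-5p_2 .
 \label{eq:witness}
\end{equation}
Appendix~\ref{app:witness} proves that $w(\Sigma(\Phi))\le0$ on $\Sep_R$.
Appendix~\ref{app:hard} shows that the hard evolution gives a positive value.

\section{Main Results}

Here $D\ge2$ and $1\le R\le L/18$. Constants depend only on $D$ and on the
range of the dictionary.

\emph{Unentangled environments.---}The violations of all annuli that fit in
the lattice add up, and the resulting bound is tight.

\begin{theorem}[Informal]
\label{thm:main-sep}
For every $t>0$, the worst-case diamond distance of a coefficient-local
evolution $e^{t\cL_\theta}$ from $\Sep_R$ is
\[
 \Theta\bigl(\min\{1,\;tN/R^2\}\bigr).
\]
The lower bound holds for nearest-neighbor dephasing. If $t=1$ and $R=o(L)$,
there is such a generator for which a single experiment distinguishes the
evolution from all of $\Sep_R$ with error tending to zero.
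\end{theorem}

\emph{Entangled environments.---}The commutators of the noise fields are given
by the imaginary part of $K$, and these can always be realized locally. The
remaining difficulty lies entirely in the state of the fields.

\begin{theorem}[Informal]
\label{thm:main-ent}
Every coefficient-local evolution is within diamond distance
$\cO(tN)\,e^{-\Omega(R/(1+t))}$ of $\Ent_R$. The ancillas can be taken in an
explicit Gaussian state.
\end{theorem}

At unit time and small constant error, prior entanglement thus reduces the
worst-case radius from $\Theta(L)$ to $\cO(\log L)$.

\emph{Jump operators for learned models.---}The same exponent governs the
conversion of learned coefficients into noise mechanisms.

\begin{theorem}[Informal]
\label{thm:main-jump}
From coefficient estimates of accuracy $\epsilon$ one can compute, in
$N\operatorname{poly}(1/\epsilon)$ operations, a generator in the same
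dictionary with coefficient error $\cO(\epsilon)$ and jump operators of range
$\cO(\epsilon^{-1/2})$. On large lattices this range is optimal.
\end{theorem}

The formal statements are Theorems~\ref{thm:lower} and~\ref{thm:upper} and
Corollary~\ref{cor:learn}. The lower bounds hold for ancillas of any
dimension. The upper bounds use oscillator ancillas and control the radius,
not the number of gates.

\section{Discussion}

A physical estimate in a local dictionary is not automatically a local noise
model. Conversely, a fit restricted to jump operators of range $R$ can have
bias of order $R^{-2}$, however many samples are taken. Nearest-neighbor Pauli
responses can detect this. Assuming the dictionary is correct, coefficient
accuracy of order $R^{-2}$ certifies that the hard generator has no jump
operators of range $R$.

The distinction also matters for mixed-state phases, which are defined either
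by fast local Lindbladian evolution~\cite{Coser} or by shallow channel
circuits. Local jump operators allow one to pass from the first definition to
the second~\cite{TYM}. Local coefficients do not.
Theorem~\ref{thm:lower}(d) gives a state that is reached from a product state
in unit time but needs a channel circuit of polynomial depth.

Our hard generators have a spatial period of order $R$. They also lie near the
boundary of the physical set, as any example must, because $K\succeq\gamma I$
implies jump range $\cO(\gamma^{-1/2})$ by Proposition~\ref{prop:ims}. We have
not decided whether one fixed translation-invariant generator can be hard, or
how much global classical feed-forward helps.

\clearpage
\onecolumngrid
\appendix

\section{Comparison with related work}
\label{app:comparison}

Our parameterization and physical set are those of Ref.~\cite{Song},
specialized to lattices. Locality is also imposed on Pauli coefficients in
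Refs.~\cite{LTW,Arad}. M\"obus \emph{et al.}~\cite{Mobus} instead assume, and
project onto, sums of positive local Kossakowski blocks. Our results measure
the gap between these two conventions on a lattice.

For local jump operators, Trivedi, Yu, and Malz obtain channel circuits of
depth $\cO(t\operatorname{polylog}(Nt/\epsilon))$~\cite{TYM}, and
Refs.~\cite{Mizuta,Kitchen,Shen} give related algorithms. The depth lower bound
of Ref.~\cite{Shen} comes from transporting information and is of order
$\log N/\log\log N$ at fixed time. Ours is linear in $L$, for a channel that
transports no information beyond one site. Appendix~\ref{app:dilation} adapts
the forward--backward block decomposition of Haah, Hastings, Kothari, and
Low~\cite{HHKL}; blocks that share a bath also appear in Ref.~\cite{Kitchen}.
What is new there is the treatment of generators that have no local jump
operators.

Agler, Helton, McCullough, and Rodman showed that all positive matrices with a
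given sparsity graph split into positive clique blocks exactly when the graph
is chordal~\cite{AHMR}. The use of cycles as obstructions comes from that
theory. The splitting of a covariance matrix over independent sources in
Lemma~\ref{lem:witness} follows the network tests of
Refs.~\cite{Kela,Aberg}. Those tests are nonlinear and fail under shared
randomness. We use unitarity to control the mean values and obtain a linear
inequality. This step was suggested by the extreme rank-two correlation
matrices in Ref.~\cite{LandauStreater}. Proposition~\ref{prop:ims} is a matrix
form of IMS localization~\cite{Simon}.

Gaps between causality and local implementation are known for bipartite
operations~\cite{Beckman} and for finitely dependent random
fields~\cite{HolroydLiggett}. On lattices, Piroli and Cirac asked whether every
locality-preserving channel that is a tensor network of bounded bond dimension
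is the dilation of a quantum cellular automaton with product
ancillas~\cite{PiroliCirac}. Lemma~\ref{lem:hard} and
Theorem~\ref{thm:lower} give a negative answer, which persists under
approximation, mixing, and automata of any sublinear range.

\section{Coefficient-local generators and local realizations}
\label{app:defs}

The lattice is $\mathbb L=\{1,\dots,L\}^D$ with the $\ell_\infty$ distance.
Fix an integer $a\ge1$. A \emph{label} is a nonidentity Pauli string whose
support has diameter at most $a$. In Eq.~\eqref{eq:gksl}, $H=\sum_Ah_AA$ is a
sum over labels, and $K_{AB}=0$ unless $\supp A\cup\supp B$ has diameter at
most $a$. As in Ref.~\cite{Song}, the real coordinates $\theta_\alpha$ are
\[
 h_A,\qquad K_{AA},\qquad
 k^{\rm R}_{AB}=2\operatorname{Re}K_{AB},\qquad
 k^{\rm I}_{AB}=-2\operatorname{Im}K_{AB}\qquad(A<B).
\]
Each coordinate multiplies one \emph{term}, whose support is $\supp A$ or
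$\supp A\cup\supp B$. There are $M=\cO(N)$ terms, and each overlaps at most
$d=\cO(1)$ others. Each has diamond norm at most $2$. The physical set is
$\Theta_a=\{\theta\in[-1,1]^M:K\succeq0\}$. Positive constants $c,C$ depend
only on $a$ and $D$.

The generator determines $K$. We say that $K$ has \emph{jump range} $R$ if
$K=\sum_\mu v_\mu v_\mu^\dagger$, where each jump operator
$\sum_Av_{\mu,A}A$ is supported on a set of diameter at most $R$.

Attach an arbitrary ancilla Hilbert space to each site. A unitary $U$ has
\emph{radius} $R$ if, for every bounded operator $O$, the operator
$U^\dagger OU$ is supported within distance $R$ of $\supp O$. The class
$\Ent_R$ consists of the channels
$\rho\mapsto\Tr_{\rm anc}[U(\rho\otimes\omega)U^\dagger]$ with $U$ of radius
$R$. The class $\Sep_R$ consists of all mixtures of such channels in which
$\omega$ is a product over sites. By purifying on site, we may take each such
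$\omega$ to be pure. In both classes radii add under composition.
Problem~\ref{problem} asks for
\[
 \varepsilon_{\rm sep}(t,R)=\sup_{\theta\in\Theta_a}\inf_{\Phi\in\Sep_R}
 \tfrac12\norm{e^{t\cL_\theta}-\Phi}_\diamond
\]
and for $\varepsilon_{\rm ent}(t,R)$, defined in the same way with $\Ent_R$.

\section{The three-patch inequality}
\label{app:witness}

Call disjoint nonempty sets $P_1,P_2,P_3\subseteq\mathbb L$ an
\emph{$R$-triangle} if no site is within distance $R$ of all three. The sets
may touch in pairs.

We use one elementary fact repeatedly. Suppose
$\Sigma_{jl}=\langle u_l|u_j\rangle$ for vectors $u_1,u_2,u_3$, and put
$f_k=\sum_j\zeta^{jk}u_j$. Then $p_k=\|f_k\|^2$ and
$3u_j=f_0+\zeta^{-j}f_1+\zeta^{-2j}f_2$. Hence, for any operator $Q$,
\begin{equation}
 Qu_j=0\ \text{ for some } j
 \quad\Longrightarrow\quad
 \|Qf_1\|^2\le2\|Qf_0\|^2+2\|Qf_2\|^2 .
 \label{eq:missing}
\end{equation}

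\begin{lemma}[Three-patch inequality]
\label{lem:witness}
For every $R$-triangle and every $\Phi\in\Sep_R$, we have
$w(\Sigma(\Phi))\le0$.
\end{lemma}

\begin{proof}
The left side is linear in $\Phi$, so it suffices to treat one unitary $U$ and
one pure product state $|\omega\rangle$. Define unit vectors
\[
 \psi_0=|0^N\rangle\otimes|\omega\rangle,\qquad
 \psi_j=U^\dagger\bar X_jU\bar X_j\,\psi_0 .
\]
Then $\Gamma_{jl}=\langle\psi_l|\psi_j\rangle$, and so
$\Sigma_{jl}=\langle u_l|u_j\rangle$ with $u_j=\psi_j-\psi_0$.

Partition $\mathbb L$ into sets $E_1,E_2,E_3$ such that every site of $E_j$ is
farther than $R$ from $P_j$. Let $\Pi_j$ project the qubits and ancillas of
$E_j$ onto their state in the product vector $\psi_0$. These projectors
commute. The operator $U^\dagger\bar X_jU\bar X_j$ acts trivially on $E_j$, so
$\Pi_ju_j=u_j$. The projectors
\[
 Q_1=I-\Pi_1,\quad Q_2=\Pi_1(I-\Pi_2),\quad Q_3=\Pi_1\Pi_2(I-\Pi_3),\quad
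 Q_0=\Pi_1\Pi_2\Pi_3=|\psi_0\rangle\langle\psi_0|
\]
are mutually orthogonal and sum to $I$. For $j=1,2,3$ we have $Q_ju_j=0$, so
Eq.~\eqref{eq:missing} applies to $Q_j$.

For $Q_0$, put $\beta_j=\langle\psi_0|u_j\rangle$ and
$\widehat\beta_k=\langle\psi_0|f_k\rangle$. Since $\psi_j$ is a unit vector,
$\operatorname{Re}\beta_j\le0$ for every $j$. Therefore
\[
 \bigl|\widehat\beta_1+\overline{\widehat\beta_2}\bigr|
 =2\Bigl|\sum_j\zeta^j\operatorname{Re}\beta_j\Bigr|
 \le2\sum_j|\operatorname{Re}\beta_j|
 =2|\operatorname{Re}\widehat\beta_0| .
\]
Thus $|\widehat\beta_1|\le2|\widehat\beta_0|+|\widehat\beta_2|$, and
Cauchy--Schwarz gives $\|Q_0f_1\|^2\le5\|Q_0f_0\|^2+5\|Q_0f_2\|^2$. Adding the
four inequalities gives $p_1\le5p_0+5p_2$.
\end{proof}

Expanding Eq.~\eqref{eq:witness} gives
$w(\Sigma)=6\sum_{j\ne l}\zeta^{j-l}\Sigma_{jl}-9\Tr\Sigma$. Each
$\Gamma_{jl}$ is $1$-Lipschitz in the diamond norm. Hence
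\begin{equation}
 |w(\Sigma)|\le9\sum_{j,l}|\Sigma_{jl}|,\qquad
 |w(\Sigma(\Phi))-w(\Sigma(\Psi))|\le252\,\|\Phi-\Psi\|_\diamond .
 \label{eq:lipschitz}
\end{equation}

\section{The hard generator and the lower bounds}
\label{app:hard}

\subsection{Construction}

Let $D\ge2$, let $R$ be an integer with $1\le R\le L/18$, and set $b=2R+1$. In
the first two coordinates, mark out a square array of
$m=\lfloor L/6b\rfloor^2$ \emph{cells} of side $6b$. Use planar coordinates
$(x_1,x_2)$ about the same central site of each cell. For every cell, every
value of the other $D-2$ coordinates, and every $\lambda=b,\dots,2b-1$, the
sites with $\max(|x_1|,|x_2|)=\lambda$ form a nearest-neighbor \emph{loop}.
The loops are disjoint, and their number is
\[
 n=mbL^{D-2}\ge\frac{N}{144\,b}.
\]
Cut each loop into three \emph{arcs}, numbered $1,2,3$:
\[
 \{x_2>0\},\qquad \{x_2\le0,\ x_1<0\},\qquad \{x_2\le0,\ x_1\ge0\}.
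\]
Each arc is a path of fewer than $8b$ sites. Let $P_j$ be the union of the
$j$th arcs of all loops.

These sets form an $R$-triangle. Otherwise there are three sites, one in each
$P_j$, at mutual distance at most $2R$. Loops in different cells are more than
$2b$ apart, so the three sites lie in one cell. Comparing signs with the other
two sites shows that the site in $P_2$ has $|x_1|,|x_2|\le2R<b$, so it is on
no loop.

On a given loop, let $s_j$ and $e_j$ be the first and last sites of arc $j$ in
counterclockwise order. Then $e_j$ is adjacent to $s_{j+1}$, with indices
modulo $3$. For $0<\kappa\le\kappa_0:=1/(300b)$, define the block of $K$ on
this loop by the Hermitian form
\begin{equation}
 g^\dagger Kg=\frac14\sum_{\substack{\text{bonds }xy\\\text{inside an arc}}}
 |g_x-g_y|^2
 +\kappa\sum_{j=1}^3\Bigl[\frac{10}9|g_{s_j}|^2
 +2\operatorname{Re}\bigl(\zeta\,\overline{g_{e_j}}\,g_{s_{j+1}}\bigr)\Bigr].
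 \label{eq:hardK}
\end{equation}
The index $x$ stands for the label $Z_x$. All other entries of $K$ vanish, and
$H=0$. Call this generator $\cL_\kappa$.

\begin{lemma}[Physicality and strict causality]
\label{lem:hard}
The generator $\cL_\kappa$ has coordinates in $\Theta_a$ and only
nearest-neighbor terms. For every $t\ge0$, the map $e^{t\cL_\kappa^\dagger}$
enlarges supports by at most one site and is multiplicative on observables
whose enlarged supports are disjoint. The channel is a tensor network of bond
dimension at most $4$.
\end{lemma}

\begin{proof}
The coordinates lie in $[-1,1]$ by inspection. Put
$\Delta_j=g_{e_j}-g_{s_j}$. The second sum in Eq.~\eqref{eq:hardK} equals
\[
 \Bigl|\sum_j\zeta^jg_{s_j}\Bigr|^2
 +\sum_j\Bigl[\tfrac19|g_{s_{j+1}}|^2
 +2\operatorname{Re}\bigl(\zeta\,\overline{\Delta_j}\,g_{s_{j+1}}\bigr)\Bigr]
 \ \ge\ -9\sum_j|\Delta_j|^2 .
\]
By Cauchy--Schwarz, $|\Delta_j|^2\le8b\sum_{xy}|g_x-g_y|^2$, with the sum over
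the bonds of arc $j$. Since $72b\kappa\le1/4$, we get $K\succeq0$.

Write $K=S+iJ$ with $S,J$ real, and index basis states by their $Z$
eigenvalues $z\in\{\pm1\}^N$. Every term multiplies $|z\rangle\langle z'|$ by
a scalar, so the terms commute, and
\begin{equation}
 e^{t\cL_\kappa}(|z\rangle\langle z'|)
 =\exp\Bigl[-\tfrac t2(z-z')^{\mathsf T}S(z-z')+it\,z^{\mathsf T}Jz'\Bigr]
 |z\rangle\langle z'| .
 \label{eq:schur}
\end{equation}
In the Heisenberg picture we may apply first the terms that miss an
observable, and these leave it unchanged. This proves the support and
multiplicativity claims. The multiplier in Eq.~\eqref{eq:schur} is a product
of site and bond functions of the four-valued variables $(z_x,z'_x)$, which
gives the tensor network.
\end{proof}

Evaluating Eq.~\eqref{eq:hardK} on vectors that are constant on each $P_j$
gives the logical Kossakowski matrix:
\begin{equation}
 \sk_{jl}:=\sum_{x\in P_j,\,y\in P_l}K_{xy}
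 =n\kappa\bigl(\zeta^{l-j}+\tfrac19\delta_{jl}\bigr),
 \qquad w(\sk)=6n\kappa .
 \label{eq:logical}
\end{equation}
The arcs of any nonempty subfamily of the loops also form an $R$-triangle, and
Eq.~\eqref{eq:logical} holds for it with $n$ equal to its number of loops.

\subsection{Lower bounds}

\begin{theorem}[Lower bounds]
\label{thm:lower}
Let $D\ge2$ and $1\le R\le L/18$. Each of the following holds for a suitable
$\kappa\in(0,\kappa_0]$.
\begin{enumerate}
\item[(a)] For a given $t>0$, every $\Phi\in\Sep_R$ satisfies
$\frac12\|e^{t\cL_\kappa}-\Phi\|_\diamond\ge c\min\{1,tN/R^2\}$.
\item[(b)] Every $\Phi\in\Sep_R$ satisfies
$\frac12\|e^{\cL_\kappa}-\Phi\|_\diamond\ge1-2e^{-cL^2/R^2}$, and one test
works for all $\Phi$.
\item[(c)] Every Kossakowski matrix $K'$ of jump range $R$, in any dictionary,
satisfies $\sum_{A,B}|K_{AB}-K'_{AB}|\ge cN/R^2$.
\item[(d)] Every state $\sigma$ obtained from a product state of qubits and
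ancillas by a radius-$R$ unitary, followed by discarding the ancillas,
satisfies
$\frac12\|e^{\cL_\kappa}(|+\rangle\langle+|^{\otimes N})-\sigma\|_1
\ge1-2e^{-cL^2/R^{18}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $s=4tn\kappa$. The state $|z^j\rangle$ has eigenvalue vector
$\mathbf 1-2\mathbf 1_{P_j}$. The rows of $\operatorname{Im}\sk$ sum to zero,
so Eq.~\eqref{eq:schur} gives, for $j,l\in\{1,2,3\}$,
\[
 \Gamma_{jl}=e^{4t(\sk_{jl}-\sk_{11})},\qquad
 \Gamma_{j0}=\Gamma_{0j}=e^{-2t\sk_{11}},\qquad \Gamma_{00}=1 .
\]
These numbers depend only on $s$, and $\Sigma=4t\sk+\cO(s^2)$. Hence there is
an absolute $s_0>0$ such that
\begin{equation}
 w\bigl(\Sigma(e^{t\cL_\kappa})\bigr)=6s+\cO(s^2)\ge3s
 \qquad(0<s\le s_0).
 \label{eq:violation}
\end{equation}
Choose $\kappa$ so that $s=\min\{s_0,4tn\kappa_0\}$, and note that
$n\kappa_0\ge cN/R^2$. Lemma~\ref{lem:witness} and Eq.~\eqref{eq:lipschitz}
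give the claim.

(b) Use a separate triangle for each cell, formed from its $bL^{D-2}$ loops.
Choose $\kappa\le\kappa_0$ so that
$4\kappa bL^{D-2}=s_1:=\min\{s_0,1/75\}$. For $j\ne l$, a phase $\varphi$, and
a uniform sign $\xi$, prepare
$(|z^j\rangle+\xi e^{i\varphi}|z^l\rangle)/\sqrt2$ on the loops of the cell.
Apply the channel and measure $\bar X_j\bar X_l$. The outcome times $\xi$ has
mean $\operatorname{Re}(e^{-i\varphi}\Gamma_{jl})$. Since $\Gamma_{jj}=1$, a
random choice of $(j,l)$ and $\varphi\in\{0,\pi/2\}$ yields an unbiased
estimator of $w$ that is bounded by an absolute constant.

Run this experiment in all $m$ cells during one use of the channel, with
independent random choices and with all other qubits in $|0\rangle$. The
$R$-neighborhoods of the loops of different cells are disjoint. For a fixed
radius-$R$ unitary with product ancillas, the estimators are therefore
independent, and each has mean at most $0$. For $e^{\cL_\kappa}$ they are
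independent with mean at least $3s_1$, by Eq.~\eqref{eq:violation}. By
Hoeffding's inequality, comparing their average with $3s_1/2$ errs with
probability at most $e^{-cm}$ in either case. The test does not depend on the
unitary, so the bound also holds for mixtures.

(c) Take $\kappa=\kappa_0$. A set of diameter at most $R$ cannot meet all
three $P_j$. So for each jump vector $v$ of $K'$, one of the three numbers
$u_j=\sum_{x\in P_j}v_{Z_x}$ vanishes. Apply Eq.~\eqref{eq:missing} with $Q=1$
and sum over the jumps. The logical matrix $\sk'$ of $K'$ then satisfies
$w(\sk')\le0$. By Eqs.~\eqref{eq:lipschitz} and~\eqref{eq:logical},
$9\sum_{A,B}|K_{AB}-K'_{AB}|\ge6n\kappa_0$.

(d) In each cell use the triangle formed by the $b$ loops in one plane. It has
$\cO(b^2)$ sites. Put $\eta_x=|+\rangle\langle-|_x$ and
$O_j=\sum_{x\in P_j}\eta_x$. For a state, let
$\Sigma_{jl}=\langle O_l^\dagger O_j\rangle-
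\langle O_l^\dagger\rangle\langle O_j\rangle$. If $\sigma$ comes from a product
vector $\psi_0$ and a unitary $U$, this is the Gram matrix of
$u_j=(U^\dagger O_jU-\langle O_j\rangle)\psi_0$. With the projectors from the
proof of Lemma~\ref{lem:witness}, $Q_ju_j=0$ and $Q_0u_j=0$. Hence
$w(\Sigma)\le0$ by Eq.~\eqref{eq:missing}.

Now let $\rho_t=e^{t\cL_{\kappa_0}}(|+\rangle\langle+|^{\otimes N})$. For an
operator $O$ on at most two sites, $\cL_{\kappa_0}^\dagger(O)$ and
$(\cL_{\kappa_0}^\dagger)^2(O)$ have norm $\cO(\|O\|)$. Every $\eta_x$
annihilates the initial state, so Taylor's theorem gives
\[
 \langle\eta_y^\dagger\eta_x\rangle=tK_{xy}+\cO(t^2),\qquad
 \langle\eta_x\rangle=\cO(t).
\]
Thus $w(\Sigma)=t/50+\cO(t^2b^4)$. This is at least $cb^{-4}$ when $t$ is a
small constant times $b^{-4}$. The quantity $w(\Sigma)$ is a sum of $\cO(b^4)$
two-site covariances with bounded weights. So in each cell some Pauli
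observable of weight at most two has expectations in $\rho_t$ and $\sigma$ that
differ by at least $cb^{-8}$. Choose its sign so that the difference is
positive. These $m$ observables have independent outcomes in both states, and
Hoeffding's inequality gives trace distance at least $1-2e^{-cmb^{-16}}$.
Finally, $\rho_t$ is the unit-time state of the rescaled generator
$t\cL_{\kappa_0}$, which also has coordinates in $\Theta_a$. In statement (d),
$\cL_\kappa$ is to be read as this rescaled generator, in which the whole of
Eq.~\eqref{eq:hardK} at $\kappa_0$ is multiplied by $t=\kappa/\kappa_0$.
\end{proof}

Part (d), unlike (a) and (b), does not allow shared randomness.

\section{Localization of the jump operators}
\label{app:ims}

\begin{proposition}[Local jumps after adding weak Pauli noise]
\label{prop:ims}
Let $K\succeq0$ have the zero pattern of Appendix~\ref{app:defs}, with
off-diagonal entries of modulus at most $1$. For every integer $R>2a$ there
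are rates $0\le\gamma_A\le C/R^2$ such that $K+\diag(\gamma)$ has jump range
$R$. If $D=1$, then $K$ itself has jump range $2a$.
\end{proposition}

\begin{proof}
Choose an anchor $x_A\in\supp A$ for each label, and put $\ell=R-2a$. Let
$\phi$ be the unit vector in $\ell^2(\mathbb Z^D)$ that is proportional to
$\prod_i\sin\frac{\pi x_i}{\ell+1}$ on $\{1,\dots,\ell\}^D$ and zero
elsewhere. A unit translation changes $\phi$ in norm by
$(2-2\cos\frac\pi{\ell+1})^{1/2}\le\pi/(\ell+1)$. For $y\in\mathbb Z^D$, the
matrix
\[
 K^{(y)}_{AB}=\phi(x_A-y)\,K_{AB}\,\phi(x_B-y)
\]
is positive semidefinite, and its labels lie in a set of diameter at most $R$.
The remainder $E=K-\sum_yK^{(y)}$ has entries
\[
 E_{AB}=\tfrac12K_{AB}\sum_y\bigl(\phi(x_A-y)-\phi(x_B-y)\bigr)^2,
 \qquad
 |E_{AB}|\le\frac12\Bigl(\frac{\pi Da}{\ell+1}\Bigr)^2 .
\]
It has zero diagonal and at most $d$ nonzero entries in each row. Set
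$\gamma_A=\sum_B|E_{AB}|$. Then $E+\diag(\gamma)$ is the sum over $A<B$ of the
positive blocks
$\bigl(\begin{smallmatrix}|E_{AB}|&E_{AB}\\E_{BA}&|E_{AB}|\end{smallmatrix}\bigr)$,
each of range $a$.

For $D=1$, take leftmost sites as anchors and perform Cholesky elimination from
left to right. The pivot column at anchor $x$ involves only anchors in
$[x,x+a]$. Subtracting its outer product creates no entry between anchors more
than $a$ apart. By induction, every jump operator lies in an interval
$[x,x+2a]$.
\end{proof}

\begin{corollary}[Jump range of a learned generator]
\label{cor:learn}
Let $\theta\in\Theta_a$, and let $\widehat\theta\in[-1,1]^M$ satisfy
$\|\widehat\theta-\theta\|_\infty\le\epsilon\le1$. From $\widehat\theta$ and
$\epsilon$ one can compute, in $N\operatorname{poly}(1/\epsilon)$ arithmetic
operations, a generator in the same dictionary with coordinate error
$\cO(\epsilon)$, together with jump operators of range $\cO(\epsilon^{-1/2})$.
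If $D\ge2$ and $1\le R\le\min\{c\epsilon^{-1/2},L/18\}$, then some
$\theta\in\Theta_a$ has no $\epsilon$-approximation of jump range $R$ in the
dictionary.
\end{corollary}

\begin{proof}
Row sums give $\|\widehat K-K\|\le(d+1)\epsilon$, so
$\widehat K+(d+1)\epsilon I\succeq0$. Apply Proposition~\ref{prop:ims} to this
matrix with $R=2a+\lceil\epsilon^{-1/2}\rceil$, and factor each block
separately. The converse is Theorem~\ref{thm:lower}(c), since the dictionary
has $\cO(N)$ entries.
\end{proof}

\section{Local realization with a Gaussian bath}
\label{app:dilation}

\subsection{Bath fields}

A \emph{bath of radius $\varrho$} for $K$ consists of finitely many oscillators
placed on sites, a centered Gaussian state $\omega$, and Hermitian fields
$\xi_A$ such that
\begin{equation}
 \omega(\xi_B\xi_A)=K_{AB}.
 \label{eq:bath}
\end{equation}
Each $\xi_A$ is required to be linear in the quadratures of oscillators within
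distance $\varrho$ of $\supp A$.

\begin{lemma}[Two baths]
\label{lem:bath}
If $K$ has jump range $R$, it has a bath of radius $R$ in a product state. If
$K\succ0$ has the zero pattern of Appendix~\ref{app:defs}, it has a bath of
radius $a$.
\end{lemma}

\begin{proof}
In the first case, place a mode $\mathsf a_\mu$ in the support of each jump
operator. Use the vacuum and
$\xi_A=\sum_\mu(v_{\mu,A}\mathsf a_\mu^\dagger+\overline{v_{\mu,A}}\,\mathsf a_\mu)$.

In the second case, write $K=S+iJ$ and place a mode with $[q_A,p_A]=i$ in each
$\supp A$. Set
\[
 \xi_A=q_A+\sum_BJ_{AB}\,p_B,\qquad\text{so that}\qquad
 \tfrac12[\xi_B,\xi_A]=iJ_{AB}.
\]
Positivity of $K$ gives $S\succ0$ and
$\bigl(\begin{smallmatrix}S&J^{\mathsf T}\\J&S\end{smallmatrix}\bigr)\succeq0$,
hence $S-JS^{-1}J^{\mathsf T}\succeq0$. Take the pure state with wave function
proportional to $\exp(-q^{\mathsf T}S^{-1}q/2)$. Its $q$ and $p$ covariances
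are $S/2$ and $S^{-1}/2$, and its symmetrized cross covariance vanishes.
Displace $q$ by a classical Gaussian vector with covariance
$(S-JS^{-1}J^{\mathsf T})/2$. The symmetrized covariance of $\xi$ is then $S$,
which proves Eq.~\eqref{eq:bath}.
\end{proof}

\subsection{Block decomposition}

Fix a generator in the dictionary with $\|\theta\|_\infty\le2$ and a bath of
radius $\varrho$. Take $\nu$ independent copies of the bath, and put
$\tau=t/\nu$. For $V\subseteq\mathbb L$ define the time-ordered
repeated-interaction unitary
\begin{equation}
 U_V=\prod_{k=1}^{\nu}\exp\Bigl(-i\sum_{\supp A\subseteq V}
 A\otimes\bigl(\tau h_A+\sqrt\tau\,\xi_A^{(k)}\bigr)\Bigr).
 \label{eq:UV}
\end{equation}
It is supported within distance $\varrho$ of $V$, and $U_\varnothing=I$.

Purify $\omega^{\otimes\nu}$ to a Gaussian vector $\Omega$, which is a Fock
vacuum for suitable modes. A product of $p$ fields maps $\Omega$ to a vector of
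norm $e^{\cO(p)}\sqrt{p!}$. Hence any finite product of the exponentials above,
applied to $\Omega$, has an absolutely convergent power series, and its
expectation can be evaluated by Wick's theorem. For $V=\mathbb L$,
Eq.~\eqref{eq:bath} shows that one factor induces the channel
$\mathrm{id}+\tau\cL_\theta+\cO(\tau^2)$, at fixed $N$. So the channel of
$U_{\mathbb L}$ tends to $e^{t\cL_\theta}$ as $\nu\to\infty$. The next bound is
uniform in $\nu$ and $\varrho$.

\begin{lemma}[Adding one site]
\label{lem:site}
Let $t\le t_0:=1/(160(d+1))$ and $r\ge2a$. Let $V'=V\cup\{x\}$, and let $Y$
contain every site within distance $r$ of $x$. For every unit vector $\psi$ of
the qubits and a reference system,
\[
 \bigl\|\bigl(U_{V'}-U_{V'\cap Y}U_{V\cap Y}^\dagger U_V\bigr)\,
 \psi\otimes\Omega\bigr\|\le\frac{2t}{t_0}\,2^{-r/2a}.
\]
\end{lemma}

\begin{proof}
The square of the left side is at most $2\|F-I\|$, where
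\[
 F=\langle\Omega|U_{V'}^\dagger U_{V'\cap Y}U_{V\cap Y}^\dagger U_V|\Omega\rangle
\]
is an operator on the qubits. By Wick's theorem,
$F=\sum_{\mathbf n}F_{\mathbf n}\theta^{\mathbf n}$ with $F_{\mathbf 0}=I$, and
the coefficients $F_{\mathbf n}$ do not depend on the choice of bath.

\emph{Size of the coefficients.} Replace every Pauli string and every phase by
$1$. Replace each contraction $K_{AB}$ with $A\ne B$ by
$(k^{\rm R}_{AB}+k^{\rm I}_{AB})/2$. This gives a coefficientwise majorant in
which the fields commute. Each bath copy occurs in four exponentials, so
Gaussian integration bounds the majorant by
\[
 \exp\Bigl(4t\sum_Ah_A+8t\sum_AK_{AA}
 +8t\sum_{A<B}(k^{\rm R}_{AB}+k^{\rm I}_{AB})\Bigr).
\]
The series is therefore entire, and
$\|F_{\mathbf n}\|\le(8t)^{|\mathbf n|}$.

\emph{Vanishing coefficients.} Fix $\mathbf n\ne\mathbf 0$. Let $\mathcal T$
consist of the terms in $\mathbf n$, together with the diagonal terms of all
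dissipative labels that occur in them. Split $\mathcal T$ into components under
overlap of supports. The added diagonal terms neither join components nor
enlarge their supports. Set all coordinates outside $\mathcal T$ to zero.

On a nonempty open subset of $\mathbb R^{\mathcal T}$, the matrix $K$ is
positive definite on the labels that occur. There we may evaluate $F$ with
independent baths for the components and with zero fields for all other labels.
Then $F$ is a tensor product over components. If a component does not contain
$x$, its factor is $I$, because on it $U_{V'}=U_V$ and
$U_{V'\cap Y}=U_{V\cap Y}$. If a component lies inside $Y$, its factor is again
$I$, because on it $U_{V'\cap Y}=U_{V'}$ and $U_{V\cap Y}=U_V$. In either case
$F$ is independent of that component's variables on an open set, and so
$F_{\mathbf n}=0$. Thus $F_{\mathbf n}\ne0$ only if the terms of $\mathbf n$
form one connected set whose support contains $x$ and leaves $Y$. This forces
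$|\mathbf n|>r/a$.

\emph{Counting.} We count as in Ref.~\cite{Song}. Encoding by spanning plane
trees gives at most $(4(d+1))^\ell$ connected sets of $\ell$ terms that touch
$x$. Each carries $\binom{p-1}{\ell-1}$ monomials of degree $p$, so there are
at most $(5(d+1))^p$ relevant monomials of that degree. Since
$\|\theta\|_\infty\le2$,
\[
 \|F-I\|\le\sum_{p>r/a}\bigl(80(d+1)t\bigr)^p
 \le2\Bigl(\frac t{2t_0}\Bigr)^{r/a}
 \le2\Bigl(\frac t{t_0}\Bigr)^22^{-r/a}.\qedhere
\]
\end{proof}

\begin{proposition}[Short-time realization]
\label{prop:blocks}
For $0<t\le t_0$ and an integer $r\ge2a$, there is a unitary of radius
$2^{D+2}(r+\varrho)$, acting on the qubits and on copies of the bath, whose
channel $\Phi$ satisfies
$\frac12\|\Phi-e^{t\cL_\theta}\|_\diamond\le CtN2^{-r/2a}$.
\end{proposition}

\begin{proof}
Tile $\mathbb L$ by cubes of side $2(r+\varrho)+1$, and give the cubes $2^D$
colors according to the parities of their positions. List the sites by color,
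and within each color by cube. Let $V_i$ consist of the first $i$ sites, and
let $Y_i$ be the $r$-neighborhood of the cube containing site $i$. Put
$G_i=U_{V_i\cap Y_i}U_{V_{i-1}\cap Y_i}^\dagger$. Then
\[
 U_{\mathbb L}-G_N\cdots G_1
 =\sum_{i=1}^NG_N\cdots G_{i+1}\bigl(U_{V_i}-G_iU_{V_{i-1}}\bigr).
\]
By Lemma~\ref{lem:site}, this operator maps $\psi\otimes\Omega$ to a vector of
norm at most $2N(t/t_0)2^{-r/2a}$. That number also bounds half the diamond
distance between the two channels.

The factors belonging to one cube act within its $(r+\varrho)$-neighborhood.
These neighborhoods have diameter at most $4(r+\varrho)$ and are disjoint for
cubes of one color. So $G_N\cdots G_1$ has the stated radius. Taking $\nu$
large completes the proof.
\end{proof}

\subsection{Upper bounds}

\begin{theorem}[Upper bounds]
\label{thm:upper}
For $D\ge2$, $t>0$, and $1\le R\le L$,
\[
 \varepsilon_{\rm sep}(t,R)\le C\min\{1,tN/R^2\},\qquad
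 \varepsilon_{\rm ent}(t,R)\le CtN\,e^{-cR/(1+t)} .
\]
\end{theorem}

\begin{proof}
For Lindbladians $\cL$ and $\cL'$, Duhamel's formula gives
$\|e^{t\cL}-e^{t\cL'}\|_\diamond\le t\|\cL-\cL'\|_\diamond$. In particular, the
identity channel has error at most $CtN$. This proves the first bound when
$R=\cO(1)$ and the second when $R=\cO(1+t)$. In the remaining cases, split the
evolution into $\lceil t/t_0\rceil$ equal intervals, each with fresh ancillas.

For the second bound, replace $K$ by $(1-\delta)K+\delta I$ with arbitrarily
small $\delta>0$, and use the radius-$a$ bath of Lemma~\ref{lem:bath}. Apply
Proposition~\ref{prop:blocks} on each interval with
$r=\lfloor cR/(1+t)\rfloor$. For small $c$ the radii sum to at most $R$, and
the errors sum to the stated bound.

For the first bound we may assume $t\le1$, since $N\ge R^2$. Apply
Proposition~\ref{prop:ims} with range $R'=\lfloor cR\rfloor$. For $R$ above a
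constant, the modified generator has coordinates at most $2$, and its evolution
differs from the original one by at most $CtN/R'^2$. By Lemma~\ref{lem:bath} it
has a product bath of radius $R'$. For small $c$,
Proposition~\ref{prop:blocks} with $r=R'$ gives a channel in $\Sep_R$. The
additional error is $CtN2^{-R'/2a}=\cO(tN/R^2)$.
\end{proof}

An ancilla state that is a mixture of states prepared from products by
radius-$R'$ unitaries turns a channel in $\Ent_R$ into one in $\Sep_{R+R'}$. By
Theorem~\ref{thm:lower}(a), the bath of any accurate logarithmic-radius
realization of the hard generator at scale $\lfloor L/18\rfloor$ therefore
needs preparation radius $\Omega(L)$.

\end{document}
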